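# Tight Convergence Time of the Distributed Aggregative Primal-Dual Algorithm with Coupled Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how fast the distributed aggregative primal-dual algorithm of Du and Meng can converge when its three constant stepsizes are tuned for the worst case. The global cost is strongly convex with fixed smoothness constants. The squared singular values of the full-row-rank local constraint matrices lie in $[1/\kappa,1]$, where $\kappa\ge8$. The weight matrix is positive semi-definite with spectral gap at least $\delta\in(0,1/2]$. The optimal time constant is shown to be of order $\kappa^{1/2}\delta^{-1}+\kappa^{3/4}\delta^{-1/2}$, whereas the original analysis gives no better than $\kappa\delta^{-4}$. For equality constraints the order is $\kappa^{1/2}\delta^{-1}$, so inequalities make this algorithm polynomially slower. The exponent $3/4$ comes from exact periodic orbits on quadratic problems with two agents.

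## I. INTRODUCTION

In distributed aggregative optimization, each agent's cost depends on its own decision and on an average formed from all decisions [2], [3]. Du and Meng [1] added coupled affine inequality constraints to this model. They combined two tracking recursions with a projected dual diffusion step related to [4], [5], and proved global linear convergence. In terms of the condition number $\kappa$ of the constraints and the spectral gap $\delta$, the time constant that they certify is at least of order $\kappa\delta^{-4}$. This leaves open how much of that cost belongs to the algorithm and how much to its analysis.

For separable costs, the bounds for comparable single-loop methods [4], [6] are also linear in the condition number of the constraints; see [7, Table II]. Accelerated methods with inner loops need only order $\sqrt{\kappa/\delta}$ communication rounds, up to logarithms [7], [8]. A matching lower bound for equality constraints is given in [8], with a condition number defined through the average of the local Gram matrices. Exact worst-case rates of two gradient tracking methods for consensus problems were obtained in [9]. These results do not determine what the iteration of [1] can achieve.

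That iteration updates the primal and dual variables alternately. In centralized saddle-point problems, alternation is known to speed up convergence [10], [11], including on constrained matrix games [12]. On the other hand, stepsizes that are fast locally may produce cycles, as happens for the heavy-ball method on nonquadratic functions [13], [14]. Both effects occur here, and they balance at an intermediate exponent. With fixed smoothness constants and positive semi-definite weights, the contributions are as follows.

- i) No constant stepsizes give a worst-case time constant of smaller order than $\kappa^{1/2}\delta^{-1}+\kappa^{3/4}\delta^{-1/2}$. The first term is caused by the lag of the aggregative trackers. The second is caused by periodic orbits in which the agents' projections act at different times.
- ii) Explicit stepsizes attain this order globally, for any number of agents, nonlinear aggregation and nonconvex local costs. Thus the unmodified algorithm has a time constant sublinear in $\kappa$.
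- iii) For equality constraints, where the projection is absent, the optimal order is $\kappa^{1/2}\delta^{-1}$. The projection therefore costs a factor of order $1+\kappa^{1/4}\delta^{1/2}$.

The idea of excluding stepsizes by building a problem around a cycle is taken from [14]. The upper bounds use Zames–Falb multipliers [15], their exponentially weighted form [13], [16], and the continuation argument of [17].

Section II states the problem, and Section III gives the results. Section IV illustrates them, and Section V concludes. The lemmas are proved in the appendices.

*Notations:* $[\cdot]_+$ is the entrywise positive part, $\mathrm i^2=-1$, and $p^{\mathsf H}$ is the conjugate transpose of $p$. For a vector $a$ with one block per agent, $a^\perp$ is obtained by subtracting the average block from each block. Kronecker products with identity matrices are omitted. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend at most on $L_1,L_2,L_3$ below. A function of $\zeta$, $|\zeta|=1$, acts on sequences as a Fourier multiplier, with $\zeta$ the forward shift. Throughout, $\xi:=|\zeta-1|^2$.

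## II. PROBLEM FORMULATION

A network of $N$ agents solves

$$
\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i,\phi(x))\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i\le\sum_{i=1}^Nb_i,\tag{1}
$$

where $x_i\in\mathbb R^{d_i}$, $A_i\in\mathbb R^{m\times d_i}$ and $\phi(x)=\frac1N\sum_ih_i(x_i)\in\mathbb R^n$. Let $\nabla_1f(x,z)$ and $\nabla_2f(x,z)$ stack the two partial gradients of $f_i(x_i,z_i)$. Let $h(x)$ and $b$ stack the $h_i(x_i)$ and $b_i$. Put $\nabla h=\operatorname{diag}\{\nabla h_i\}$ and $\Lambda=\operatorname{diag}\{A_i\}$.

Fix $L_1\ge1$, $L_2\ge2$ and $L_3\ge1$, and let $\kappa\ge8$ and $0<\delta\le1/2$.

**Assumption 1.** The functions $f_i,h_i$ are differentiable, and:

- i) $f$ is $1$-strongly convex.
- ii) $\nabla_1f(x,z)+\nabla h(x)\big(\mathbf 1\otimes\frac1N\sum_i\nabla_2f_i(x_i,z_i)\big)$ is $L_1$-Lipschitz for the norm $\|x\|+\|z\|$.
- iii) $\nabla_2f$ is $L_2$-Lipschitz for the same norm.
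- iv) $\|\nabla h_i\|\le L_3$ for all $i$.
- v) $\kappa^{-1}I\preceq A_iA_i^T\preceq I$ for all $i$.

**Assumption 2.** The weight matrix $W$ is symmetric, doubly stochastic and positive semi-definite, and $\|W-\frac1N\mathbf 1\mathbf 1^T\|\le1-\delta$.

**Remark 1.** After rescaling the cost and the constraints, these are the assumptions of [1] together with $W\succeq0$. The lower bounds remain true without this extra condition, since dropping it enlarges the class. It can be enforced by using $(I+W)/2$, which at most halves the gap.

With $C=(I-W)/2$ and stepsizes $\alpha,\beta,\gamma>0$, the algorithm of [1, Sec. III] is

$$
\begin{aligned}
x_{k+1}&=x_k-\alpha\big(\nabla_1f(x_k,z_k)+\nabla h(x_k)\mu_k+\Lambda^T\lambda_k\big),&&\text{(2a)}\\
z_{k+1}&=Wz_k+h(x_{k+1})-h(x_k),&&\text{(2b)}\\
\mu_{k+1}&=W\mu_k+\nabla_2f(x_{k+1},z_{k+1})-\nabla_2f(x_k,z_k),&&\text{(2c)}\\
v_{k+1}&=(I-C)\lambda_k+\beta(\Lambda x_{k+1}-b)+u_k,&&\text{(2d)}\\
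u_{k+1}&=u_k-\gamma Cv_{k+1},&&\text{(2e)}\\
\lambda_{k+1}&=[v_{k+1}]_+.&&\text{(2f)}
\end{aligned}
$$

Here $u_k$ stands for $\mathcal By_k$ in [1]. The *equality version* has equality in (1) and $\lambda_{k+1}=v_{k+1}$ in (2f).

A state $(x,z,\mu,\lambda,u)$ is *admissible* if

$$
\sum_iz_i=\sum_ih_i(x_i),\qquad\sum_i\mu_i=\sum_i\nabla_2f_i(x_i,z_i),\qquad\sum_iu_i=0.
$$

Iteration (2) preserves admissibility. The unique KKT point gives an admissible fixed point, at which $z^*,\mu^*,\lambda^*$ and $v^*$ agree across agents [1, Lemma 3]. Let $E_k$ be the distance from the $k$th state to this fixed point.

**Definition 1.** The stepsizes have *rate* $r\in(0,1)$ if every instance satisfying Assumptions 1 and 2 has a constant $K$ such that $E_k\le K(1-r)^kE_0$ from every admissible initial state. The *optimal time constant* $T_{\le}(\kappa,\delta)$ is the infimum of $1/r$ over all stepsizes and their rates. For the equality version it is denoted by $T_{=}(\kappa,\delta)$.

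**Remark 2.** Every admissible state is the standard initialization $z_0=h(x_0)$, $\mu_0=\nabla_2f(x_0,z_0)$, $u_0=0$ of an equivalent instance. It suffices to add to $h_i$, $\nabla_2f_i$ and $b_i$ constants that sum to zero over the agents.

## III. MAIN RESULTS

Write

$$
\sigma:=\kappa^{-1/2},\qquad\theta:=\sqrt{\alpha\beta},\qquad\eta:=\gamma\delta/2.
$$

The first lemma collects the restrictions that are visible near the fixed point.

**Lemma 1.** If the stepsizes have rate $r$ in either version, then

$$
r\le\alpha,\qquad r\le4\beta\sigma^2,\qquad\theta<\delta.\tag{3}
$$

In the inequality version one also has

$$
\gamma\le4,\qquad\beta r\le4\eta.\tag{4}
$$

*Proof.* See Appendix A. ∎

The next obstruction is global and is created by the projection.

**Lemma 2.** There is an absolute constant $K_0\ge1$ with the following property. Suppose that $\gamma\le4$, $\theta\le1$, $\beta\sigma^2\le1/K_0$, and that for some integer $P$ the frequency $\omega=2\pi/P$ satisfies

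$$
K_0\max\{\sigma\theta,\ \eta/\beta\}\le\omega\le K_0^{-1}\min\{\theta,\ \eta\}.\tag{5}
$$

Then some instance satisfying Assumptions 1 and 2, with $N=2$, $m=d_i=3P$, $f_i=\frac12\|x_i\|^2$ and $h_i=0$, has an admissible $P$-periodic trajectory of (2) on which $x_k$ is not constant.

*Proof.* See Appendix B. ∎

The last lemma provides stepsizes that match these obstructions.

**Lemma 3.** There is $\epsilon\in(0,1)$, depending only on $L_1,L_2,L_3$, with the following property. Let

$$
\alpha=\theta\sigma,\qquad\beta=\theta/\sigma,\qquad\gamma=1,\qquad0<\theta\le\epsilon\delta.\tag{6}
$$

Then the equality version has rate $\epsilon\alpha$. If also $\theta^2\le\epsilon\sigma\delta$, the inequality version has rate $\epsilon\alpha$. In both cases one constant $K$ serves for all instances.

*Proof.* See Appendix C. ∎

**Theorem 1.** Fix $L_1\ge1$, $L_2\ge2$, $L_3\ge1$. For all $\kappa\ge8$ and $0<\delta\le1/2$, the optimal time constants of (2) under Assumptions 1 and 2 satisfy

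$$
T_{\le}(\kappa,\delta)\asymp\frac{\kappa^{1/2}}{\delta}+\frac{\kappa^{3/4}}{\delta^{1/2}},\qquad T_{=}(\kappa,\delta)\asymp\frac{\kappa^{1/2}}{\delta}.
$$

These orders are attained by (6) with $\theta=\epsilon\min\{\delta,\sqrt{\sigma\delta}\}$ and $\theta=\epsilon\delta$, respectively.

*Proof.* The upper bounds follow from Lemma 3. Conversely, let the stepsizes have rate $r$. Multiplying the first two inequalities in (3) gives

$$
r\le2\sigma\theta<2\sigma\delta.\tag{7}
$$

Hence both time constants are at least $\kappa^{1/2}/(2\delta)$.

In the inequality version, write $r=D\sigma^{3/2}\delta^{1/2}$ and suppose that $D\ge8K_0$. From (3), (4), (7) and $\eta\le2\delta$,

$$
\frac1\sigma\ge\frac{D^2}{4\delta},\qquad
\frac{\eta}{\sigma\theta}\ge\frac{r^2}{16\sigma^3\delta},\qquad
\beta\ge\frac{r^2}{8\sigma^3\delta},\qquad
\frac{\beta\theta}{\eta}\ge\frac{r^2}{16\sigma^3\delta}.
$$

Each right-hand side is at least $D^2/16\ge4K_0^2$. The left-hand sides are the four ratios of $\theta,\eta$ to $\sigma\theta,\eta/\beta$. Thus the interval (5), which lies in $(0,1]$, has endpoints in ratio at least $4$. It therefore contains a number $2\pi/P$.

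Moreover, $\beta\sigma^2\le4\eta\sigma^2/r\le8/D\le1/K_0$. Lemma 2 now gives a trajectory that does not converge, a contradiction. Hence $T_\le\ge\kappa^{3/4}\delta^{-1/2}/(8K_0)$. ∎

**Remark 3.** The conditions of [1, Theorem 1] force $\gamma\lesssim\delta^2$, $\alpha\lesssim\gamma\delta^2$ and $\beta\lesssim1$. The rate certified there is at most $\alpha\beta/\kappa\lesssim\delta^4/\kappa$. By (3), any rule with bounded $\beta$ has a time constant at least of order $\kappa$. For $\kappa\ge\delta^{-2}$, Theorem 1 instead uses $\beta\asymp\kappa^{1/4}\delta^{1/2}$.

**Remark 4.** The lower bounds concern iteration (2) with stepsizes chosen for the whole class. The hard instance depends on those stepsizes. No lower bound for other algorithms is claimed, and the dependence on $L_1,L_2,L_3$ is not optimized.

## IV. ILLUSTRATIVE EXAMPLE

Consider the ring used in [1], with self-weights $1/2$ and neighbor weights $1/4$, on $N\ge4$ agents. Here $W\succeq0$ and $\delta=\sin^2(\pi/N)$. The guaranteed time constants have the following orders.

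| Guarantee | Time constant |
|---|---|
| [1], inequality constraints | at least $\kappa N^8$ |
| Theorem 1, inequality constraints | $\kappa^{1/2}N^2+\kappa^{3/4}N$ |
| Theorem 1, equality constraints | $\kappa^{1/2}N^2$ |

The exponent $3/4$ has an informal explanation. The pair $(x,\lambda)$ oscillates at frequencies up to $\theta$ and loses a fraction $\alpha$ of its energy per step. When the agents disagree on which constraints are active, the projection can return a fraction of order $\theta^3/\delta$. Convergence thus needs $\alpha\gtrsim\theta^3/\delta$. The slowest dual mode has rate $\theta^2\sigma^2/\alpha$, and balancing this rate with $\alpha$ gives $\sigma^{3/2}\delta^{1/2}$.

## V. CONCLUSION

For fixed smoothness constants and positive semi-definite weights, the optimal worst-case time constant of the distributed aggregative primal-dual algorithm has been determined jointly in $\kappa$ and $\delta$. The trackers and the projection each contribute one term. It remains open whether a different dual update, with the same messages and no inner loop, can remove the second term.

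## APPENDIX A: PROOF OF LEMMA 1

All instances below have $N=2$, $m=n=1$, $A_1=A_2$ and $f(x)=\frac12\|x\|^2$. For $\vartheta\in[\delta,1]$, let $W_\vartheta$ be the weight matrix with eigenvalue $1-\vartheta$ on $(1,-1)^T$. Unless stated otherwise, take $W_\delta$, $d_i=1$, $f_i=\frac12\|x_i\|^2$, $h_i=0$ and $b_i=-1$.

The optimal multiplier is then positive. Near the fixed point the iteration is affine and is the same in both versions. Rate $r$ forces its eigenvalues on the admissible errors to have modulus at most $1-r$.

*The bound $r\le\alpha$.* Take $d_i=2$ and $A_i=(1,0)$. The second primal coordinate gives the eigenvalue $1-\alpha$.

*The bound $r\le4\beta\sigma^2$.* For $A_i=a$, errors that are equal at both agents give the eigenvalues $1-t$ with

$$
t(\alpha-t)=\alpha\beta a^2(1-t).\tag{8}
$$

Take $a=\sigma$. If $4\beta\sigma^2\le\alpha$, the intermediate value theorem gives a root in $(0,2\beta\sigma^2]$. Otherwise $r\le\alpha<4\beta\sigma^2$.

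*The bound $\theta<\delta$.* For $a=1$, the two eigenvalues from (8) sum to $2-\alpha-\theta^2$, so $\theta<2$. Suppose that $\theta\ge\delta$. Take $\vartheta=\min\{\theta,1\}$, the matrix $W_\vartheta$, $A_i=\vartheta/\theta\in[1/2,1]$, and

$$
h_1(x)=x,\qquad h_2(x)=-x,\qquad f_i(x,z)=\tfrac12x^2+z^2-h_i(x)z.
$$

The global cost is again $\frac12\|x\|^2$. With $S=\operatorname{diag}\{1,-1\}$ and $J=\frac12\mathbf 1\mathbf 1^T$, the map in Assumption 1-ii) is $(I-SJS)x+S(2J-I)z$, and $\nabla_2f=2z-Sx$. So Assumption 1 holds with $(L_1,L_2,L_3)=(1,2,1)$.

Consider errors in which $x,\lambda$ are equal at the two agents, $z,\mu$ are opposite, and $u=0$. They form an invariant space of admissible errors. For a mode $(1+s)^k$, the trackers give $z_1=tx_1$ and $\mu_1=t(2t-1)x_1$, where $t=s/(s+\vartheta)$. Hence a nonreal $1+s$ is an eigenvalue whenever

$$
s+\alpha\Big(1-\frac{2\vartheta s}{(s+\vartheta)^2}\Big)+\vartheta^2\frac{1+s}{s}=0.
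$$

With $X=s+\vartheta^2/s$, this reads $X+\vartheta^2+\alpha X/(X+2\vartheta)=0$. The left side changes sign on $(-\vartheta^2,0)$, so it has a root $X$ there. The roots of $s^2-Xs+\vartheta^2=0$ are then nonreal and satisfy $|1+s|^2=1+X+\vartheta^2>1$. This is a contradiction.

*The bound $\gamma\le4$.* Take $W_1$, $A_i=1$ and $b_i=1$. The constraint is strictly inactive. If $x=\lambda=0$, small opposite values of $u_1,u_2$ are multiplied by $1-\gamma/2$ at each step.

*The bound $\beta r\le4\eta$.* For $A_i=1$, opposite errors give an eigenvalue $1-t$ at every zero of

$$
1-\frac{1-\delta/2}{1-t}+\frac{\alpha\beta}{\alpha-t}-\frac\eta t.
$$

This function is continuous and has no zero on $(0,r)$, and it tends to $-\infty$ at $0$. Its negativity at $t=r/2$ gives $2\eta/r\ge\beta-r$. Finally, $r\le4\beta\sigma^2\le\beta/2$. ∎

## APPENDIX B: PROOF OF LEMMA 2

All implicit constants here are absolute, and $K_0$ is large. Use $W_\delta$ and put $c=\delta/2\le1/4$, so that $\eta\le4c\le1$. The hypotheses give $\omega\le1/K_0$, $\sigma\le K_0^{-2}$, $\beta\ge K_0^2$ and $\alpha\le1/2$.

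All sequences are $P$-periodic. Put $\zeta_0=e^{\mathrm i\omega}$ and

$$
\langle a,a'\rangle=\frac1P\sum_{k=0}^{P-1}a_ka'_k,\qquad\hat a=\frac2P\sum_{k=0}^{P-1}a_k\zeta_0^{-k}.
$$

For a pair of sequences, one per agent, put $a^\pm=(a_1\pm a_2)/2$.

For the stated costs the trackers can be taken to vanish. Any periodic $\lambda_i$ gives a periodic solution of (2a), namely

$$
x_i=-\beta^{-1}HA_i^T\lambda_i,\qquad H(\zeta):=\frac{\theta^2}{\zeta-1+\alpha}.\tag{9}
$$

The convolution kernel of $H$ is nonnegative and sums to $\beta$.

### Step 1: A periodic response of the dual recursion

Call an $\mathbb R^2$-valued quadruple $(\lambda,v,u,p)$ a *scalar cycle* if:

- $u^+=0$;
- $p$ is a constant plus a sinusoid of frequency $\omega$;
- (2d)–(2f) hold with $\beta(\Lambda x-b)$ replaced by $p-\sigma^2H\lambda$.

Define

$$
\Phi=\frac{\zeta-1}{\zeta-1+\eta},\qquad M^+=1-\zeta^{-1}+\sigma^2H,\qquad M^-=1-\Phi\big((1-c)\zeta^{-1}-\sigma^2H\big).
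$$

Let $u$ be defined by (2d), and put $w=\lambda-v$, $q^+=-p^+$ and $q^-=-\Phi p^-$. Then $u^+=0$, (2e) and (2f) are together equivalent to

$$
w^\pm=M^\pm\lambda^\pm+q^\pm,\qquad\lambda_i\ge0,\quad w_i\ge0,\quad\lambda_{i,k}w_{i,k}=0.\tag{10}
$$

We show that the operator in (10) is positive definite. At $\zeta=1$ one has $M^+=\beta\sigma^2$ and $M^-=1$. At the other $P$th roots of unity, $\xi\gtrsim\omega^2\ge K_0^2\sigma^2\theta^2$, and

$$
\operatorname{Re}H=\frac{\theta^2(\alpha-\xi/2)}{(1-\alpha)\xi+\alpha^2}\ge-\theta^2.
$$

Thus $\operatorname{Re}M^+\ge\xi/2-\sigma^2\theta^2>0$.

Since $(\zeta-1+\alpha)(\bar\zeta-1)$ has positive real part, $\operatorname{Re}(H/\bar\Phi)\ge\operatorname{Re}H$. Expanding, with $c'=1-c$, gives

$$
|\Phi|^{-2}\operatorname{Re}M^-\ge\frac{\eta^2}{\xi}+\frac{c'\xi}2+c-\eta-\frac{c'\eta}2-\sigma^2\theta^2.
$$

The first two terms sum to at least $\eta\sqrt{2c'}$. Also $c\ge\eta/4$, and $\frac34+\frac{c'}2\le\frac{19}{20}\sqrt{2c'}$ for $c'\in[\frac34,1]$. So the right side is at least $\frac1{20}(\eta^2/\xi+3\xi/8)-\sigma^2\theta^2\ge\eta^2/(20\xi)$.

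Because $\sigma^2|H|\le1$, we have $|M^--1|\le2|\Phi|$. Together with $|\Phi(\zeta_0)|\lesssim\omega/\eta$, this gives

$$
\operatorname{Re}M^->0,\qquad|M^--1|^2\le\frac{80\xi}{\eta^2}\operatorname{Re}M^-,\qquad\operatorname{Re}M^-(\zeta_0)\ge\frac12.\tag{11}
$$

A linear complementarity problem whose matrix has positive definite symmetric part is solvable for every $q$ [18, Theorem 3.1.6]. Choose

$$
q_{1,k}=1-\sqrt2\cos\omega k,\qquad q_{2,k}=1+\sin\omega k.
$$

Let $p^+=-q^+$, and let $p^-$ be the sinusoid with $\hat p^-=-\hat q^-/\Phi(\zeta_0)$. The solution of (10) is then a scalar cycle.

### Step 2: This cycle supplies energy

Note that $q^+\ge1-\sqrt3/2>1/8$, and that $q^-$ is a sinusoid with $\hat q^-=(\mathrm i-\sqrt2)/2$. Complementarity and (11) give

$$
0=\langle\lambda^+,w^+\rangle+\langle\lambda^-,w^-\rangle\ge\tfrac18\langle\lambda^+,1\rangle+\tfrac14|\hat\lambda^-|^2-\tfrac12|\hat\lambda^-|.
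$$

Hence $\langle\lambda^+,1\rangle\le2$ and $|\hat\lambda^+|\le4$.

Let $a_k=[\sqrt2\cos\omega k-1]_+$. The pairs $\lambda^\circ=(2a,0)$ and $w^\circ=(q_1+a,\,q_2-a)$ are nonnegative and complementary, since $q_2-a=\min\{q_2,2q^+\}$. Therefore $\sum_i\langle\lambda_i-\lambda_i^\circ,w_i-w_i^\circ\rangle\le0$. With $\Delta^\pm=\lambda^\pm-a$, this yields

$$
\langle\Delta^-,M^-\Delta^-\rangle\le|\langle\Delta^+,M^+a\rangle|+|\langle\Delta^-,(M^--1)a\rangle|.
$$

The first term on the right is $O(\omega+\beta\sigma^2)$, because $\langle|\Delta^+|,1\rangle\le3$ and $|a_k-a_{k-1}|\le\sqrt2\omega$. By (11) and Parseval's identity, the second is at most $\frac12\langle\Delta^-,M^-\Delta^-\rangle+80\omega^2/\eta^2$. Hence $|\hat\Delta^-|^2\lesssim1/K_0$.

By Riemann summation, $\hat a=a_\star+O(\omega)$, where

$$
a_\star=\frac1\pi\int_{-\pi/4}^{\pi/4}(\sqrt2\cos t-1)\cos t\,dt>0.
$$

Also $\hat p^-=-\frac{\eta}{2\omega}(1+\mathrm i\sqrt2)+O(1)$ and $\hat p^+=O(1)$. Consequently

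$$
Q:=\sum_{i=1}^2\overline{\hat\lambda_i}\,\hat p_i=-\frac\eta\omega\Big(a_\star(1+\mathrm i\sqrt2)+O(K_0^{-1/2})\Big).\tag{12}
$$

In particular, $e^{\mathrm i\omega/2}Q=-(\eta/\omega)(\rho_1+\mathrm i\rho_2)$ with positive $\rho_1,\rho_2\asymp1$.

### Step 3: Closing the loop

Exchanging the two agents gives a second scalar cycle. For any $R>0$, a third is

$$
\lambda_{i,k}=v_{i,k}=R(2+\cos\omega k),\qquad u=0,\qquad p_i=M^+\lambda_i.
$$

We seek $R,t>0$ such that

$$
Q+M^+(\zeta_0)R^2=-tH(\zeta_0).\tag{13}
$$

Put $t'=t+\sigma^2R^2$ and $\tau=|\zeta_0-1+\alpha|\asymp\omega+\alpha$. Multiply (13) by $e^{\mathrm i\omega/2}$ and use

$$
e^{\mathrm i\omega/2}H(\zeta_0)=\theta^2\tau^{-2}\big(\alpha\cos\tfrac\omega2-\mathrm i(2-\alpha)\sin\tfrac\omega2\big).
$$

The real and imaginary parts are solved by

$$
t'=\frac{\rho_1\eta\tau^2}{\omega\theta^2\alpha\cos(\omega/2)},\qquad R^2=\frac{\rho_2\eta}{2\omega\sin(\omega/2)}+\Big(1-\frac\alpha2\Big)\frac{t'\theta^2}{\tau^2}.
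$$

These values satisfy $R^2/t'\lesssim\theta^2/(\omega\tau)$. Thus $\sigma^2R^2/t'\lesssim\sigma^2\theta^2/\omega^2\le K_0^{-2}$, and $t\ge t'/2>0$.

Now stack all $P$ time shifts of each of the three cycles. Agent $i$ obtains sequences in $\mathbb R^{3P}$, again denoted by $\lambda_i,v_i,u_i,p_i$. They satisfy $p_{i,k}=p_i^0+\operatorname{Re}(\zeta_0^k\mathbf p_i)$ for fixed $p_i^0\in\mathbb R^{3P}$ and $\mathbf p_i\in\mathbb C^{3P}$.

Summing over the shifts removes all harmonics but the first. The two mirror cycles together contribute $Q$ at each agent. So (13) gives

$$
\mathbf p_i^{\mathsf H}\lambda_{i,k}=\frac P2\zeta_0^k\,\overline{Q+M^+(\zeta_0)R^2}=-\frac P2\zeta_0^k\,t\,\overline{H(\zeta_0)}.\tag{14}
$$

Define

$$
G_i=\sigma^2I+\frac{2\operatorname{Re}(\mathbf p_i\mathbf p_i^{\mathsf H})}{Pt|H(\zeta_0)|^2},\qquad A_i=G_i^{1/2},\qquad b_i=-p_i^0/\beta.
$$

By (14), $(G_i-\sigma^2I)\lambda_{i,k}=-\operatorname{Re}(\zeta_0^k\mathbf p_i/H(\zeta_0))$. With $x_i$ given by (9), it follows that

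$$
\beta(A_ix_i-b_i)=p_i-\sigma^2H\lambda_i.
$$

Thus all of (2) holds exactly, and the trajectory is admissible. Since $A_i$ is invertible and $\lambda_i$ is not constant, $x_i$ is not constant.

It remains to check Assumption 1-v). Clearly $G_i\succeq\sigma^2I$. The first two cycles have input amplitudes $O(\eta/\omega)$, and $|M^+(\zeta_0)|\lesssim\omega$. Hence

$$
\|G_i-\sigma^2I\|\lesssim\frac{\tau^2}{\theta^4t'}\Big(\frac{\eta^2}{\omega^2}+\omega^2R^2\Big)\lesssim\frac{\eta}{\beta\omega}+\frac{\omega^2}{\theta^2}+\frac\omega\beta\lesssim\frac1{K_0}.
$$

So $G_i\preceq I$ for large $K_0$. ∎

## APPENDIX C: PROOF OF LEMMA 3

Put $r=\epsilon\alpha$ and $\varrho=1-r$, so that $r\le\epsilon^2\delta$. Implicit constants do not depend on $\epsilon$, which is chosen small at the end.

### Step 1: Reduction to an a priori estimate

From now on $x_k$ denotes the primal error, and $\ell_k,v_k,u_k$ denote $\sigma$ times the errors in $\lambda_k,v_k,u_k$. Let $g_k=\nabla f(x^*+x_k)-\nabla f(x^*)$. Let $e_k$ be the gradient estimate $\nabla_1f+\nabla h\,\mu$ used in (2a), minus the true gradient.

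Set $\varphi(v)=[\sigma v^*+v]_+-[\sigma v^*]_+$, or $\varphi(v)=v$ in the equality version. Since $v^*$ agrees across agents, $\varphi$ acts in the same way at every agent. For $t\in[0,1]$, consider

$$
\begin{aligned}
x_{k+1}&=x_k-\alpha(g_k+te_k)-\theta\Lambda^T\ell_k+w^1_k,\\
v_{k+1}&=(I-C)\ell_k+\theta\Lambda x_{k+1}+u_k+w^2_k,\\
u_{k+1}&=u_k-Cv_{k+1}+w^3_k,\qquad\ell_k=t\varphi(v_k),
\end{aligned}\tag{15}
$$

where $w^3_k\in\operatorname{range}C$. The trackers follow (2b) and (2c) from admissible initial values. All error sequences vanish for $k<0$, and the disturbances vanish for $k<-1$. Iteration (2) is the case $t=1$, with $v_0=\ell_0=0$ and the initial error inserted through disturbances at $k=-1,0$.

Multiply the $k$th term of each sequence by $\varrho^{-k}$. Norms and inner products of sequences now refer to $\ell^2(\mathbb Z)$, and the original time shift becomes the multiplier $s=\varrho\zeta$. Let

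$$
X=\|x\|+\|e\|+\|v\|+\|u\|,\qquad Z=\sum_{j=1}^3\|w^j\|+\|z_0^\perp\|+\|\mu_0^\perp\|.
$$

*Claim.* If $X<\infty$, then $X\le KZ$, where $K$ does not depend on $t$ or on the instance.

Assume the claim. At $t=0$, finite $Z$ implies finite $X$. Indeed, the gradient step contracts by $1-\alpha/2<\varrho$, and it drives linear recursions whose eigenvalues have modulus at most $1-\delta/2<\varrho$.

Suppose that finite $Z$ implies finite $X$ for some $t$. A solution for $t'$ solves (15) for $t$ after a change in the disturbances of size at most $|t-t'|(\|e_k\|+2\|v_k\|)$. Truncate this change at a finite time. By causality, the truncated norm $X'$ satisfies $X'\le K(Z+2|t-t'|X')$. Thus $X$ is finite whenever $|t-t'|\le1/(4K)$.

Finitely many such steps reach $t=1$. This gives the asserted decay of $x$, $\lambda$ and $u$. The tracker disagreements are bounded in Step 2, and the tracker averages are Lipschitz functions of $(x,z)$. So the lemma follows.

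To prove the claim, suppose that there are solutions with $X<\infty$ and $Z/X\to0$, the stepsizes being fixed. *All relations below omit terms that are $o(X)$, or $o(X^2)$ in quadratic relations.* We derive the contradiction $X=o(X)$.

### Step 2: The trackers

Put $|a|_j=\|(\xi+\alpha^2)^{j/2}a\|$ and $Y=|x|_1$. We use repeatedly that

$$
|s-1|\le\sqrt\xi+r,\qquad\sqrt{\xi+\alpha^2}\le|s-1|+2\alpha.\tag{16}
$$

For an eigenvalue $w\in[0,1-\delta]$ of $W$, one has $|s-w|\ge(1-w)/2\ge\delta/2$ and $|s-1|\le3|s-w|$. The increments of $h$ have norm $O(Y)$. Hence (2b) gives $\|z^\perp\|\lesssim Y/\delta$, and the increments of $z$ have norm $O(Y)$.

The increments of $\nabla_2f$ therefore have norm $O(Y)$, and (2c) gives $\|\mu^\perp\|\lesssim Y/\delta$. Admissibility implies $\|e_k\|\le L_1\|z_k^\perp\|+L_3\|\mu_k^\perp\|$. Also $\nabla f$ is $L_1(1+L_3)$-Lipschitz. With Assumption 1-v) and the first line of (15), we get

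$$
\|e\|\lesssim Y/\delta,\qquad|g|_1\lesssim Y,\qquad\alpha\|\ell\|\le\theta\|\Lambda^T\ell\|\lesssim Y.\tag{17}
$$

### Step 3: The dual recursion

Let $p=\theta\Lambda x$ and $\chi=v-\ell$. On the eigenspace of $C$ with eigenvalue $c\in\{0\}\cup[\delta/2,1/2]$, eliminating $u$ gives

$$
\chi+M(s)\ell=(1-F(s))p,\tag{18}
$$

$$
F(s)=\frac c{s-1+c},\qquad M(s)=1-\frac{(1-c)(1-F(s))}{s}.
$$

Here $F=0$ if $c=0$. Let $\psi=|F(\zeta)|$, so that $\psi^2=c^2/((1-c)\xi+c^2)$ and $c\le2\psi$. Direct computation gives

$$
\begin{aligned}
\operatorname{Re}M(\zeta)&=\frac{c^2+(1-c)\xi(\xi-c)/2}{(1-c)\xi+c^2}\ge\frac{\psi^2}4+\frac\xi{16},\\
\operatorname{Re}\big((1+\zeta)M(\zeta)\big)&=(2-\xi/2)\psi^2.
\end{aligned}\tag{19}
$$

The inequality holds because the numerator is at least $c^2/2+\xi^2/8$ and $\xi\le4$.

For $c>0$ we have $r\le c/2$ and $F(s)-F(\zeta)=r\zeta F(s)F(\zeta)/c$. So for every $c$,

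$$
|F(s)|\le2\psi,\qquad|M(s)-M(\zeta)|\le6r+4r\psi^2/\delta.\tag{20}
$$

Since $\psi^2+\xi\ge c$, it follows that $\operatorname{Re}M(s)\gtrsim\psi^2+c$ when $c>0$.

Each coordinate of $\ell$ and of $\chi$ is a nondecreasing function of that coordinate of $v$, and these functions are the same for all agents. Therefore

$$
\langle\ell^\perp,\chi^\perp\rangle=\frac1{2N}\sum_{i,j}\langle\ell_i-\ell_j,\chi_i-\chi_j\rangle\ge0.
$$

Pair (18) with $\ell^\perp$. Since $1-F(s)=F(s)(s-1)/c$ for $c>0$, the right side is $O(\|\psi\ell\|\,\theta Y/\delta)$. Hence

$$
\|\psi\ell\|^2+\langle\ell,C\ell\rangle+\langle\ell^\perp,\chi^\perp\rangle\lesssim(\theta/\delta)^2Y^2.\tag{21}
$$

We next need the weighted Zames–Falb inequality. Let $\Pi$ be a real Laurent polynomial whose nonconstant coefficients are nonpositive, with $\Pi(\varrho)\ge0$ and $\Pi(1/\varrho)\ge0$. Then

$$
\langle\Pi(\zeta)\ell,\chi\rangle\ge0.\tag{22}
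$$

To see this, consider one coordinate before weighting. The functions $U(v)=\int_0^v\chi\,d\ell$ and $V(v)=\int_0^v\ell\,d\chi$ are nonnegative. By monotonicity, $\ell(v')\chi(v)\le U(v')+V(v)$, with equality if $v'=v$.

Let $\Sigma_U,\Sigma_V$ be the sums of $\varrho^{-2k}U(v_k)$ and $\varrho^{-2k}V(v_k)$ over all times and coordinates. Then $\langle\zeta^j\ell,\chi\rangle\le\varrho^j\Sigma_U+\varrho^{-j}\Sigma_V$, with equality for $j=0$. So the left side of (22) is at least $\Pi(\varrho)\Sigma_U+\Pi(1/\varrho)\Sigma_V$.

Apply (22) to $\Pi_1=\varrho^{-1}-\zeta^{-1}$. We have $\Pi_1=1-\zeta^{-1}+O(r)$ and $M(s)=1-\zeta^{-1}+O(r+\psi)$. Thus $\operatorname{Re}(\bar\Pi_1M(s))\ge\xi/2-O(r^2+\psi^2)$. Pairing (18) with $\Pi_1\ell$ gives

$$
\|\xi^{1/2}\ell\|^2\lesssim r^2\|\ell\|^2+\|\psi\ell\|^2+\theta\|\Lambda^T\ell\|Y+\theta\|\psi\ell\|Y.
$$

By (17) and (21), it follows that

$$
|\ell|_1\lesssim Y.\tag{23}
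$$

### Step 4: The primal recursion

The tracking error may be rough in time, so we filter it. Put

$$
\bar e=\frac{\theta\,te}{s-1+\theta},\qquad x'=x+\sigma\bar e,\qquad g'=g+\bar e.
$$

Since $|s-1+\theta|\gtrsim\sqrt{\xi+\theta^2}$, we have $|\bar e|_1\lesssim\theta\|e\|\lesssim\epsilon Y$. Using $\alpha=\theta\sigma$, the first line of (15) becomes

$$
(s-1)x'+\alpha g'=-\theta\Lambda^T\ell.\tag{24}
$$

By (16), (17) and (23),

$$
|x'|_1+|g'|_1\lesssim Y,\qquad|x'|_2\lesssim\theta Y.\tag{25}
$$

The symbol $8\xi+\alpha^2$ is a nonnegative combination of $1$ and $|s-1|^2=\varrho\xi+r^2$. Apply strong convexity to each iterate and the optimum, and also to consecutive iterates. This gives $\langle(8\xi+\alpha^2)g,x\rangle\ge Y^2$.

Now let $\Pi$ be a scalar multiplier with

$$
\Pi=8\xi+\alpha^2+O\big((\xi+\alpha^2)^{3/2}\big).\tag{26}
$$

By (25), $\langle\Pi g',x'\rangle\ge(1-O(\epsilon))Y^2$. Write $p=\theta\Lambda x'-\alpha\Lambda\bar e$, substitute (24), and use $1-s=1-\zeta+r\zeta$. The result is

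$$
\langle\Pi\ell,p\rangle\le\langle\Pi\cdot(1-\zeta)x',x'\rangle-\alpha Y^2+O(\epsilon\alpha Y^2).\tag{27}
$$

### Step 5: Inequality constraints

Choose

$$
\Pi=8-5\zeta-2\zeta^{-1}-\zeta^{-3}+\alpha^2=\xi(4-\xi)(1+\zeta^{-1})+\xi^2+\alpha^2.
$$

It satisfies (26). It also satisfies (22), because $\Pi(\varrho^{\pm1})=\alpha^2-O(r^2)\ge0$.

By (19), $\operatorname{Re}(\bar\Pi M(\zeta))\ge(\xi+\alpha^2)\psi^2/4+\xi^3/16$. Then (20) gives

$$
\operatorname{Re}(\bar\Pi M(s))\ge\xi^3/16-O(r)(\xi+\alpha^2).
$$

By (21), (23) and (25),

$$
|\langle\Pi\ell,F(s)p\rangle|\lesssim\theta\|\psi\ell\|\,|x'|_2+\alpha|\ell|_1|\bar e|_1\lesssim(\theta^3/\delta+\epsilon\alpha)Y^2.
$$

The extra hypothesis $\theta^2\le\epsilon\sigma\delta$ says exactly that $\theta^3/\delta\le\epsilon\alpha$. Pairing (18) with $\Pi\ell$ therefore yields

$$
\langle\Pi\ell,p\rangle\ge\tfrac1{16}\|\xi^{3/2}\ell\|^2-O(\epsilon\alpha Y^2).\tag{28}
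$$

On the primal side, $\operatorname{Re}(\Pi\cdot(1-\zeta))=(\xi^3+\alpha^2\xi)/2$. Equation (24) gives $\|\xi^{3/2}x'\|\le\theta\|\xi\ell\|+O(\alpha Y)$. Since $\|\xi\ell\|^2\le\|\xi^{1/2}\ell\|\,\|\xi^{3/2}\ell\|$, Young's inequality and (23) give

$$
\langle\Pi\cdot(1-\zeta)x',x'\rangle\le\tfrac1{16}\|\xi^{3/2}\ell\|^2+O(\theta^4+\alpha^2)Y^2.
$$

Here $\theta^4+\alpha^2\lesssim\epsilon\alpha$. Combining this with (27) and (28) gives $Y^2\lesssim\epsilon Y^2$.

### Step 6: Equality constraints

Now $\ell=tv$ and $\chi=(1-t)v$. Choose $\Pi=(4\xi+\alpha^2/2)(1+\zeta^{-1})$. It satisfies (26), and $\operatorname{Re}(\Pi\cdot(1-\zeta))=0$.

Equation (18) reads $p=\big(1+\frac c{s-1}-\frac{(1-c)t}s\big)v$. So $\langle\Pi\ell,p\rangle$ is the quadratic form in $v$ with symbol

$$
\Big(4\xi+\frac{\alpha^2}2\Big)\Big(2-\frac\xi2\Big)\Big(t-\frac{(1-c)t^2}{\varrho}-\frac{crt}{|s-1|^2}\Big).
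$$

Use $t-t^2/\varrho\ge-2rt^2$, the splitting $t=t^2+t(1-t)$, and $r(\xi+\alpha^2)/|s-1|^2\lesssim\alpha/\epsilon$. By (21) and (23),

$$
\langle\Pi\ell,p\rangle\ge-O(r)|\ell|_1^2-O(\alpha/\epsilon)\big(\langle\ell,C\ell\rangle+\langle\ell^\perp,\chi^\perp\rangle\big)\ge-O(\epsilon\alpha Y^2).
$$

With (27), this again gives $Y^2\lesssim\epsilon Y^2$.

In both versions, choosing $\epsilon$ small and restoring the omitted terms gives $Y=o(X)$. Since $\alpha\|x\|\le Y$, (17) shows that $\|x\|$, $\|e\|$ and $\|\ell\|$ are $o(X)$. The same follows for $\|v\|$ from (18) and for $\|u\|$ from (15). Thus $X=o(X)$, and this contradiction proves the claim. ∎
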